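# Complete Local Causal Pathway Discovery under Information Equivalence with Experiments of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct causes and direct effects of a target variable cannot be read from observational data when several variables carry the same information about it. The ODLP algorithm of Statnikov et al. (2015) addresses this problem with single-variable experiments. It requires near-faithfulness and a manipulable target, and it can miss a direct relation that runs parallel to an indirect one. We determine how large experiments must be to recover the whole pathway. For a target with $d$ direct causes and $c$ direct effects, manipulating $\lfloor\max(c,d)/2\rfloor+1$ variables at a time is sufficient and, in the worst case, necessary. This is about half the size needed to hold all mediators fixed. With $m$ candidate variables and experiments of size $k>d/2$, we find the direct causes in $O(1+d+m/\min(k,2k-d))$ experiments, and the term in $m$ is optimal. This result places no faithfulness condition on any mechanism but the target's, allows arbitrary hidden confounding among the other variables, and never manipulates the target. For direct effects we need one of two further conditions, and we show that a linear number of experiments is impossible if both are dropped.

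**Keywords:** local causal pathway discovery, experimental design, information equivalence, deterministic relations, hidden variables, lower bounds

## 1. Introduction

Many causal questions concern a single target variable $T$ and its *local causal pathway*, the set of its direct causes and direct effects. In high-throughput data, many sets of variables often carry the same information about $T$ (Statnikov et al., 2013), and experiments are needed to choose among them.

Statnikov et al. (2015) proposed the ODLP algorithm for this task. It forms a draft of the pathway from observational data and refines a draft of $m$ variables with at most $m+1$ single-variable experiments, the first of which manipulates $T$. Their Theorem 1 states that ODLP is sound under target information equivalency (TIE) near-faithfulness, the causal Markov condition, local causal sufficiency, acyclicity, and correct statistical decisions. As they note, a variable that is both a direct and an indirect cause or effect may be left out. They list completeness through multi-variable experiments, non-manipulable targets, and hidden variables as open directions.

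The present work has four objectives. First, to *recover the pathway completely*. Second, to *replace near-faithfulness* by a condition on the edges at $T$. Third, to *admit hidden variables and targets that cannot be manipulated*. Fourth, to *minimize the size and the number of experiments*, with matching lower bounds.

The main idea is that the mediators between two variables need not be controlled in one experiment. We control half of them in one experiment and the other half in a second. Each experiment then reproduces the values that arise spontaneously in the other, and comparing the two isolates the direct effect.

Section 2 gives the definitions and Section 3 reviews earlier methods. Section 4 presents the algorithms and their guarantees, Section 5 the lower bounds, and Section 6 the remaining questions. Proofs are in the appendices.

## 2. Background and Theory

### 2.1 Notation and Key Definitions

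Let $\mathbf V$ be the set of measured variables. Each $Y\in\mathbf V$ has a finite number $r_Y\ge2$ of values; continuous variables are treated in Appendix E. A *state* $v$ assigns a value $v_Y$ to every variable. We write $\mathrm{Pa}$ and $\mathrm{Ch}$ for the parents and children of $T$, and put $d=|\mathrm{Pa}|$ and $c=|\mathrm{Ch}|$. A variable is not its own ancestor or descendant. The words "before" and "last" refer to a fixed topological order, which the algorithms do not know.

**Definition of causal model:** Each variable obeys an equation $Y=f_Y(\text{parents of }Y,\,U_Y)$ over a directed acyclic graph. This is the form in which we use the causal Markov condition. The noise vector $U$ has an arbitrary joint distribution, so hidden common causes are allowed. Because the ranges are finite, $U$ can be taken to have finitely many values. The *kernel* of $Y$ is $K_Y(y\mid z)=\Pr[f_Y(z,U_Y)=y]$.

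**Definition of unconfounded and noisy variables:** $Y$ is *unconfounded* if $U_Y$ is independent of the vector of all other noises. It is *noisy* if it is unconfounded and its kernel is strictly positive.

**Definition of experiment:** The experiment on $I\subseteq\mathbf V$ replaces the equations of the variables in $I$ by independent uniform draws. Its *size* is $|I|$ and its distribution is $P_I$. The observational distribution $P=P_\emptyset$ is free. *Correctness of statistical decisions* means that questions about $P$, and about $P_I$ for each experiment performed, are answered exactly.

**Definition of persistent edge:** An edge $X\to Y$ is *persistent* if there are values $x,x'$ with $P(X=x)>0$ such that $K_Y(\cdot\mid x,z)\neq K_Y(\cdot\mid x',z)$ for every configuration $z$ of the other parents of $Y$.

Persistence formalizes the definition of direct causation in Statnikov et al. (2015), which asks for a manipulation that has an effect however the other variables are manipulated. It holds for Lebesgue-almost every kernel, and also for copies and parities. It fails for a pure AND gate.

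**Definition of draft:** A *draft* is a set $W\subseteq\mathbf V\setminus\{T\}$ of manipulable variables that contains $\mathrm{Pa}\cup\mathrm{Ch}$. We put $m=|W|$.

**Definition of responsive draft:** $W$ is *responsive* if, for each $X\in W$, every descendant of $X$ is dependent on $X$ under $P_{\{X\}}$.

Two identities follow from these definitions. If $R$ contains the parents of all its members, then

$$P_I(v_R)=\prod_{Y\in R\cap I}r_Y^{-1}\cdot\Pr\big[f_Y(v,U_Y)=v_Y\text{ for all }Y\in R\setminus I\big].\tag{1}$$

Each unconfounded $Y\in R\setminus I$ splits off from the last probability as a factor, its kernel evaluated at $v$, which we write $K_Y(v)$.

Next, let $Y\notin I$ be unconfounded, and let $S\subseteq\mathbf V\setminus\{Y\}$ contain all its parents and none of its descendants. Then $U_Y$ is independent of $S$, so

$$P_I(Y=y\mid S=s)=K_Y(y\mid s)\qquad\text{whenever }P_I(S=s)>0.\tag{2}$$

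### 2.2 Relation to the Assumptions of ODLP

Under the assumptions of ODLP, the union of the pathways output by the TIE\* algorithm is a draft (Statnikov et al., 2015, Appendix G). Our algorithms accept any draft, including $\mathbf V\setminus\{T\}$. Near-faithfulness therefore serves only to make $m$ small.

We use local causal sufficiency in the form that $T$ and its direct effects are unconfounded. The direct causes may be confounded. Responsiveness is implicit in ODLP, whose steps 5–9 identify the descendants of a variable with the variables that change when it is manipulated.

## 3. Prior Methods and Variants

### 3.1 Methods Based on Conditional Independence and Invariance

Classical bounds on the number of experiments assume faithfulness (Eberhardt et al., 2005). Recent methods that allow hidden variables, both global (Hou et al., 2026) and local (Liu et al., 2026), also infer separations in the graph from independences in the data. Information equivalence invalidates this inference.

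We borrow two tools from this tradition. One is the comparison of conditional distributions across experiments (Peters et al., 2016; Zhou et al., 2025). The other is the factorization (1), which is of the kind studied by Tian and Pearl (2002).

### 3.2 Methods That Hold Mediators Fixed

This family is closest to our work. Konobeev et al. (2023) find the direct causes of a non-manipulable target, assuming that the effects of ancestors are detectable. They proceed in reverse topological order and hold fixed the causes already found, so their experiments reach size $d+1$. Our analysis uses the same order.

Mazaheri et al. (2026) relax faithfulness and recover a graph without hidden variables from experiments of size $\kappa_{\max}+1$. Here $\kappa_{\max}$ is the largest, over non-adjacent ordered pairs, of the number of vertices needed to cut all directed paths from the first to the second. Their methods use changes in marginal distributions under one fixed intervention per variable. By using randomized values and conditional distributions, with persistence in place of their faithfulness condition, we reduce the size to $\lfloor\kappa_{\max}/2\rfloor+1$.

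### 3.3 Methods for Restricted Mechanisms

For linear models, single-variable experiments on all variables suffice (Hyttinen et al., 2012). For general Boolean networks, exponentially many experiments can be necessary (Akutsu et al., 2003), because an edge may be active in only one context. Persistence excludes such edges without restricting the functional form.

## 4. New Methods

### 4.1 Algorithm CROSS-C

CROSS-C, shown in Figure 1, finds the direct causes. It keeps a set $S$ of surviving candidates and a list $Q\subseteq S$ of accepted ones.

A *contrast for $X\in S$ with values $(x,x')$* is a pair of configurations $s,s'$ of $S$ that differ only at $X$, where they equal $x$ and $x'$. We require $P_J(s)>0$ and $P_I(s')>0$ for some available distributions $P_J$ and $P_I$, which may differ. The contrast is *active* if $P_J(T\mid s)\ne P_I(T\mid s')$, and *inactive* otherwise.

> **Algorithm CROSS-C**
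>
> *Input:* observational data, a draft $W$, and a size limit $k\ge1$.
>
> 1. Set $S=W$ and $Q=\emptyset$. Split $W$ into $\lceil m/k\rceil$ groups of size at most $k$, and perform the experiment on each group.
> 2. While some $X\in S$ is independent of $(S\setminus\{X\})\cup\{T\}$ in the experiment on its group, delete $X$ from $S$.
> 3. Apply the following rules to variables $X\in S\setminus Q$, one at a time, until neither applies.
>    - *Accept.* If $X$ has an active contrast, append $X$ to $Q$.
>    - *Delete.* If $X$ has an inactive contrast with values $(x,x')$ for every $x$ with $P(X=x)>0$ and every $x'\ne x$, delete $X$ from $S$.
> 4. If $S=Q$, return $Q$. Otherwise, if $|Q|\ge2k$, abstain and report $Q$ and $S$.
> 5. Let $q=|Q|$. Put $g=k$ if $q\le k$; otherwise let $g$ be the largest power of two not exceeding $2k-q$. Let $A$ consist of the first $k-g$ entries of the list $Q$.
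> 6. Perform the experiment on $Q\setminus A$. If $g<k$ and this value of $g$ is new, split $W\setminus A$ into at most $\lceil m/g\rceil$ groups $G$ of size at most $g$, and perform the experiment on each $A\cup G$. Go to step 3.

*Figure 1: Discovery of direct causes.*

**Theoretical analysis of correctness:** The following theorem is proved in Appendix B. Throughout, $\sigma=\min(k,2k-d)$.

**Theorem 1** *Assume (i) persistence of the edges into $T$; (ii) the causal Markov condition; (iii) that $T$ is unconfounded; (iv) acyclicity; and (v) correctness of statistical decisions. Then CROSS-C uses experiments of size at most $k$, never manipulates $T$, and always has $Q\subseteq\mathrm{Pa}\subseteq S$. If $k\ge\lfloor d/2\rfloor+1$, it returns exactly $\mathrm{Pa}$ after at most*

$$5m/\sigma+2d+1$$

*experiments. If $k\ge d$, it uses at most $\lceil m/k\rceil+d$ experiments.*

Informally, only the mechanism of the target must be well behaved. All other variables may be deterministic, confounded, or joined by paths that cancel. The algorithm need not know $d$. Running it with $k=1,2,\dots$ until it returns an answer never exceeds size $\lfloor d/2\rfloor+1$.

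**Trace of the algorithm:** Let $X$ be a fair bit and let $M_1,M_2,M_3$ be copies of it. The three copies are direct causes of $T$, and $X$ may or may not be one. ODLP labels $X$ an "other cause" in both cases.

Take $k=2$ and the groups $\{X,M_1\}$ and $\{M_2,M_3\}$. Each $M_i$ is accepted by comparing the all-zero configuration with the one in which only $M_i$ equals 1. The first experiment produces $(X,M_1,M_2,M_3)=(1,0,1,1)$, and the second produces $(0,0,1,1)$. This pair is a contrast for $X$, although neither experiment controls all three mediators. Together with its bitwise complement, it decides whether $X$ is a direct cause.

**Analysis of the experimental strategy and its efficiency:** A newly accepted cause is placed in $Q\setminus A$, which costs one experiment. The draft is screened again only when that set would exceed size $k$. The costs of these screenings form a geometric series, which is why the bound has no term of order $dm$.

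Smaller experiments suffice when the paths to $T$ pass through noisy variables or through a narrow cut.

**Corollary 2** *Assume (i)–(v). Suppose that for each $X\in W\setminus\mathrm{Pa}$, some set of at most $\kappa$ variables of $W\setminus\{X\}$ meets every directed path from $X$ to $\mathrm{Pa}$ that has no noisy variable after $X$. Let $k=\lfloor\kappa/2\rfloor+1$, and add to step 1 the experiments on all subsets of $W$ of size at most $k$. Then $S=\mathrm{Pa}$ after the first execution of step 3.*

For $\kappa\le1$ this uses only $m$ single-variable experiments. An example is a network in which each equivalence cluster contains at most one direct cause and clusters are linked only through noisy variables.

If all variables are unconfounded and manipulable and all edges are persistent, Corollary 2 can be applied with each variable as the target. The whole graph is then determined by experiments of size $\lfloor\kappa_{\max}/2\rfloor+1$.

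### 4.2 Algorithm CROSS-E

CROSS-E, shown in Figure 2, finds the direct effects. Its first mode is for noisy effects. Its second mode also covers effects that are deterministic functions of $T$.

Call $G\subseteq W$ *positive* if $P_G(T\mid v_{-T})\ne P(T\mid v_{-T})$ for some state $v$ with $P(v)>0$. Here $v_{-T}$ denotes $v$ without the coordinate $T$.

> **Algorithm CROSS-E**
>
> *Mode 1.* For each group $G$ from step 1 of CROSS-C, repeat the following while $G$ is nonempty and positive.
>
> 1. Test one half of $G$. Keep that half if it is positive, and the other half if not. Continue halving until one variable remains.
> 2. Accept this variable, remove it from $G$, and perform the experiment on what remains of $G$.
>
> *Mode 2.*
>
> 1. Manipulate each variable of $W$ alone to find its descendants. List the members of $W$ that are not ancestors of $T$ as $Y_1,\dots,Y_p$, with ancestors before descendants.
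> 2. Set $J=\emptyset$. Set $I=\emptyset$ if $T$ is known to be noisy, and $I=\{T\}$ otherwise.
> 3. For $i=1,\dots,p$:
>    - Perform the experiments on $I$ and $J$ if they are new.
>    - Let $R_i$ be $\mathbf V$ without $Y_i,\dots,Y_p$ and their descendants.
>    - Look for configurations $s,s'$ of $R_i$ that differ only at $T$ and satisfy $P_J(s)>0$, $P_I(s')>0$ and $P_J(Y_i\mid s)\neq P_I(Y_i\mid s')$. If they exist, accept $Y_i$ and add it to a smallest one of $I$ and $J$.
>
> *Output:* the accepted variables.

*Figure 2: Discovery of direct effects.*

**Theoretical analysis of correctness:** The following theorem is proved in Appendix C.

**Theorem 3** *Assume (i)–(v), that the edges out of $T$ are persistent, and that the direct effects of $T$ are unconfounded.*

*(a) If $T$ and its direct effects are noisy, Mode 1 returns exactly $\mathrm{Ch}$ for every $k\ge1$. It uses at most $c(\lceil\log_2k\rceil+1)$ experiments beyond those of CROSS-C, and it does not manipulate $T$.*

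*(b) If $W$ is responsive and $T$ is either manipulable or known to be noisy, Mode 2 returns exactly $\mathrm{Ch}$. It uses at most $m+c+1$ experiments, each of size at most $\lfloor c/2\rfloor+1$. It does not manipulate a target known to be noisy.*

Part (b) includes the conditions under which ODLP operates. In either case, Theorems 1 and 3 recover the entire pathway from $O(m)$ experiments of size at most $\lfloor\max(c,d)/2\rfloor+1$.

**Trace of the algorithm:** Let $T$ be a fair bit with copies $Y_1$ and $Y_2$. Let $Y_3$ depend on both copies, and possibly on $T$. Mode 2 accepts $Y_1$ and $Y_2$ and reaches $I=\{Y_1\}$, $J=\{Y_2\}$. These experiments produce $(T,Y_1,Y_2)=(1,0,1)$ and $(0,0,1)$. The distribution of $Y_3$ differs between the two exactly when $T\to Y_3$ is an edge.

**Analysis of the experimental strategy and its efficiency:** Mode 1 is the binary splitting strategy of group testing. It works because the contributions of several direct effects to the test cannot cancel. In Mode 2, once the descendants are known, each direct effect costs one experiment and each rejected candidate costs none.

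## 5. Lower Bounds

Call a model *admissible* if it satisfies the hypotheses of Theorem 3(a) or 3(b). Algorithms may be adaptive and randomized, may manipulate $T$, and may abstain. An algorithm is *sound* if on every admissible model it returns a wrong answer with probability at most $1/3$. It *succeeds* on a model if it returns the right answer with probability at least $2/3$. Proofs are in Appendix D.

**Theorem 4** *Limit experiments to size $k\ge1$, and let $s\ge1$.*

*(a) If $k\le s/2$, there are two admissible models without hidden variables that agree on all experiments, such that the target has $s$ direct causes in the first and a different set of direct causes in the second. Both satisfy the hypothesis of Corollary 2 with $\kappa=s$. There is likewise an indistinguishable admissible pair in which the target has $s$ direct effects in the first model and a different set of direct effects in the second.*

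*(b) If $k>s/2$ and $m\ge s+2$, there is an admissible model with $d=s$ and a draft of size $m$ on which every sound algorithm that succeeds in finding the direct causes performs at least $(m-d-1)/(3\sigma)$ experiments in expectation.*

The sizes in Theorem 1, Corollary 2 and Theorem 3(b) therefore cannot be lowered by even one. For $m\ge2(d+1)\sigma$, the optimal number of experiments for the direct causes lies between $m/(6\sigma)$ and $6m/\sigma$.

In the models used for direct causes, all draft variables are one-to-one functions of each other in the observational data. They form a single equivalence cluster of the kind ODLP was designed for. Hence no variant of ODLP that keeps to single-variable experiments can be complete.

The last result explains why Theorem 3 has conditions that Theorem 1 does not.

**Proposition 5** *Drop the conditions in parts (a) and (b) of Theorem 3, keeping its other assumptions. Let $c\ge3$ be odd and $m>c$. A sound algorithm for this larger class that succeeds on all models with $c$ direct effects needs at least $\frac13(m/4k)^{(c+1)/2}$ experiments of size at most $k$ in the worst case.*

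## 6. Discussion

Complete discovery of a local causal pathway under information equivalence requires manipulating just over half as many variables at once as the target has direct causes or direct effects, whichever are more numerous. At that size, the number of experiments is linear in the draft, as it is for ODLP.

Several questions remain. First, our guarantees assume correct statistical decisions, as does the theorem for ODLP. Our tests condition on many variables and may need far more samples than its univariate tests; we give no finite-sample bounds or empirical evaluation. Second, the proofs use acyclicity, and the threshold under feedback is open. Third, Theorem 4(b) uses variables with large ranges and does not address the additive term $d$, so fewer experiments may suffice for binary variables or small drafts.

## Appendix A. Crossing Two Experiments

The lemma below builds two states from the same noise, as in the twin networks of Balke and Pearl (1994). Here each state takes its manipulated values from the other.

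**Lemma 6** *Let $I,J\subseteq\mathbf V$, and let $X$ belong to $I$ or be noisy. Let $D$ consist of $X$ and every variable reachable from $X$ by a directed path whose vertices after $X$ are neither noisy nor in $I\cup J$. For all values $x,x'$ with $P(X=x)>0$, there are states $v,v'$ such that*

$$P_J(v)>0,\quad P_I(v')>0,\quad v_X=x,\quad v'_X=x',\quad v_Y=v'_Y\ \text{ for all }Y\notin D.$$

**Proof** Fix a noise value $u$ of positive probability under which $X=x$ without manipulation. Define $v$ and $v'$ together in topological order. On reaching $Y$, put $a=f_Y(v,u_Y)$ and $a'=f_Y(v',u_Y)$, and use the first case that applies:

$$(v_Y,v'_Y)=\begin{cases}(x,x')&\text{if }Y=X,\\ (a,a)&\text{if }Y\in I\text{ or }Y\text{ is noisy},\\ (a',a')&\text{if }Y\in J,\\ (a,a')&\text{otherwise.}\end{cases}$$

Before $X$, both states equal the unmanipulated solution for $u$. In particular, $a=x$ at $X$. So $v$ satisfies, under $u$, the equation of every variable outside $J$, and $P_J(v)>0$ by (1).

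Likewise, $v'$ satisfies under $u$ the equation of every variable that is neither in $I$ nor noisy. For each noisy $Y$, replace $u_Y$ by a value of positive probability that yields $v'_Y$. The new noise vector has positive probability, because noisy variables are unconfounded. Hence $P_I(v')>0$.

Finally, a variable $Y\ne X$ with $v_Y\ne v'_Y$ falls under the fourth case and has a parent at which the states differ. By induction, $Y\in D$. ∎

## Appendix B. Proof of Correctness of CROSS-C

**Proof of Theorem 1**

*Step 2 deletes no direct cause.* Suppose that $\mathrm{Pa}\subseteq S$ and that $X\in\mathrm{Pa}$ passes the independence test in the experiment on its group $G$. Choose a configuration $z$ of $\mathrm{Pa}\setminus\{X\}$ with $P_G(z)>0$. For every $x$, independence gives $P_G(x,z)>0$ and $P_G(T\mid x,z)=P_G(T\mid z)$. By (2), $K_T(\cdot\mid x,z)$ does not depend on $x$. This contradicts persistence.

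*Step 2 leaves only ancestors of $T$.* Otherwise, let $X$ be the last member of $S$ that is not an ancestor of $T$. No descendant of $X$ is $T$ or an ancestor of $T$. By the choice of $X$, none therefore lies in $S\cup\{T\}$. A randomized variable is independent of the vector of its non-descendants, so $X$ would be deleted.

*Step 3 makes no error.* From now on $S$ contains no descendant of $T$. As long as $\mathrm{Pa}\subseteq S$, identity (2) shows that a contrast is active exactly when $K_T(\cdot\mid s)\ne K_T(\cdot\mid s')$. A variable outside $\mathrm{Pa}$ thus has no active contrast and is never accepted. For $X\in\mathrm{Pa}$, every contrast with the values $(x,x')$ given by persistence is active, so $X$ is never deleted. Hence $Q\subseteq\mathrm{Pa}\subseteq S$ throughout.

*The experiments have size at most $k$.* Step 5 is reached only with $q<2k$, so $g$ is defined. We have $|A\cup G|\le(k-g)+g=k$. If $q\le k$, then $|Q\setminus A|=q\le k$. Otherwise $|Q\setminus A|=q-k+g\le k$, since $g\le2k-q$. All manipulated sets lie in $W$.

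*Each return to step 3 enlarges $Q$ or ends with $S=Q$.* Suppose that step 3, entered from step 6, ends with $Q$ unchanged and $S\ne Q$. Let $X$ be the last member of $S\setminus Q$.

Since $Q$ grows only by appending, a given value of $g$ always gives the same set $A$. So an experiment $I=A\cup G$ with $X\in G$ has been performed, in step 1 if $g=k$ and in step 6 otherwise. The experiment $J=Q\setminus A$ has also been performed, and $Q\subseteq I\cup J$.

Apply Lemma 6. The members of $D\setminus\{X\}$ come after $X$ and lie outside $Q$, so $D\cap S=\{X\}$. Hence $X$ has a contrast for every pair $(x,x')$ named in the deletion rule. Either one of these contrasts is active or all are inactive, so one of the two rules applies. This is a contradiction.

The algorithm therefore terminates. If $d<2k$, it cannot abstain, because $|Q|\le d$. It then returns $S=Q=\mathrm{Pa}$.

*Number of experiments.* Step 1 uses $\lceil m/k\rceil$ experiments. The nonempty sets $Q\setminus A$ contribute at most $d$, one for each value of $q\ge1$. If $d\le k$, there are no others.

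If $k<d<2k$, at most $d$ values $g<k$ occur. They are distinct powers of two, each greater than $(2k-d)/2$. Their screenings cost at most

$$\sum_g\Big(\frac mg+1\Big)\le\frac{4m}{2k-d}+d.$$

In both cases the total is at most $5m/\sigma+2d+1$. ∎

**Proof of Corollary 2** The argument above still gives $Q\subseteq\mathrm{Pa}\subseteq S$. Suppose that $S\ne\mathrm{Pa}$ after step 3, and let $X$ be the last member of $S\setminus\mathrm{Pa}$. Let $H$ be the set of at most $\kappa$ variables provided for $X$.

Since $\kappa+1\le2k$, we can split $H\cup\{X\}$ into sets $I\ni X$ and $J$ of size at most $k$. The set $D$ of Lemma 6 misses $\mathrm{Pa}$ by the choice of $H$. It misses the rest of $S\setminus\{X\}$ by the choice of $X$. All contrasts required by the deletion rule therefore exist, and they are inactive because $X\notin\mathrm{Pa}$. So $X$ would have been deleted. ∎

## Appendix C. Proof of Correctness of CROSS-E

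**Proof of Theorem 3(a)** We show that $G$ is positive exactly when it meets $\mathrm{Ch}$. By (1),

$$P_G(v)=F_G(v)\,K_T(v)\prod_{Y\in\mathrm{Ch}\setminus G}K_Y(v),$$

where $F_G$ does not depend on $v_T$. The same holds for $P$, with $G=\emptyset$. The displayed kernels are strictly positive, and $P(v)>0$ implies $P_G(v)>0$ by (1). Thus, when $P(v)>0$, we have $P_G(T\mid v_{-T})=P(T\mid v_{-T})$ exactly when

$$\Lambda(v)=\prod_{Y\in\mathrm{Ch}\cap G}K_Y(v)$$

is unchanged as $v_T$ varies. If $G$ misses $\mathrm{Ch}$, then $\Lambda=1$ and $G$ is not positive.

Otherwise, let $Y$ be the last member of $\mathrm{Ch}\cap G$, and let $t,t'$ witness the persistence of $T\to Y$. Start from any noise value of positive probability and vary only $u_Y$. For each value $y$, this gives a state $v^y$ with $Y=y$ and $P(v^y)>0$. These states agree before $Y$. They therefore share the configuration $z$ of the other parents of $Y$, and the factors of $\Lambda$ other than $K_Y$ do not depend on $y$.

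If $G$ were not positive, we would get $K_Y(y\mid t,z)=\lambda K_Y(y\mid t',z)$ for all $y$, with one constant $\lambda$. Summing over $y$ gives $\lambda=1$, which contradicts persistence.

Halving therefore finds a direct effect in at most $\lceil\log_2k\rceil$ experiments, and retesting the group takes at most one more. A group is abandoned only when it contains no further direct effect. ∎

**Proof of Theorem 3(b)** By responsiveness, step 1 finds all descendants correctly. The list contains $\mathrm{Ch}$. The set $R_i$ contains the parents of all its members. It contains $T$ and $Y_1,\dots,Y_{i-1}$, and no descendant of $Y_i$. It also contains every parent of $Y_i$, since otherwise $Y_i$ would be a descendant of some $Y_j$ with $j\ge i$.

Assume inductively that the variables accepted before round $i$ are the children of $T$ among $Y_1,\dots,Y_{i-1}$. These are all the children of $T$ in $R_i$. Let $C$ consist of them and $T$, so that $C\setminus\{T\}\subseteq I\cup J\subseteq C$.

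*Case $Y_i\in\mathrm{Ch}$.* Apply Lemma 6 with $X=T$ and the values that witness the persistence of $T\to Y_i$. A directed path from $T$ that afterwards avoids $I\cup J$ begins with an edge to some $Y_j$ with $j\ge i$. Hence $D\cap R_i=\{T\}$, and the restrictions $s,s'$ of the two states to $R_i$ differ only at $T$. By (2) and persistence, $P_J(Y_i\mid s)\ne P_I(Y_i\mid s')$. So $Y_i$ is accepted.

*Case $Y_i\notin\mathrm{Ch}$.* For $R=R_i$ and $R=R_i\cup\{Y_i\}$, put

$$F_R(v)=\Pr\big[f_Z(v,U_Z)=v_Z\text{ for all }Z\in R\setminus C\big].$$

Neither function depends on $v_T$, because $R\setminus C$ contains neither $T$ nor a child of $T$. Let $L$ be $I$ or $J$. The members of $C$ are unconfounded, so they contribute separate factors to (1), and these factors are the same for both choices of $R$. Whenever $P_L(v_{R_i})>0$, they cancel to give

$$P_L(v_{Y_i}\mid v_{R_i})=F_{R_i\cup\{Y_i\}}(v)\,/\,F_{R_i}(v).$$

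The right side depends on neither $L$ nor $v_T$. So $Y_i$ is not accepted, even if it is confounded.

The sets $I$ and $J$ have at most $c+1$ members in total, and their sizes differ by at most one. Each therefore has size at most $\lfloor c/2\rfloor+1$. After the $m$ experiments of step 1, there is at most one on $\{T\}$ and at most one for each accepted variable. ∎

## Appendix D. Proofs of the Lower Bounds

**Proof of Theorem 4** For $\ell\ge1$, define a model $N$ with independent noises. Let $X_0$ be a fair bit, and put

$$X_j=X_0\quad(1\le j\le\ell),\qquad M_i=(X_0,\dots,X_\ell)\quad(1\le i\le s).$$

Write $M=(M_1,\dots,M_s)$. A final binary variable $Z$ equals 1 with probability $\gamma(M)$, where $\gamma$ assigns distinct numbers from $\{1/3,1/9,\dots\}$ to the configurations of $M$.

For $1\le j\le\ell$, call an experiment of size at most $k$ *$j$-critical* if it contains $X_j$ and at least $s-k$ of the $M_i$. Let $\Omega_j$ be the set of configurations of $(X_0,X_j,M)$ that have positive probability in some experiment of size at most $k$ that is not $j$-critical. The empty experiment is included.

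*No two members of $\Omega_j$ differ only at $X_0$ or only at $X_j$.* Suppose two do. Extend them to states of positive probability in non-critical experiments $I$ and $J$. The equation $X_j=X_0$ fails in one of these states, so $X_j\in I\cup J$; say $X_j\in I$. The states agree on each $M_i$ but not on $(X_0,\dots,X_\ell)$. So the equation of each $M_i$ fails in one of them, and $M_i\in I\cup J$. Since $|J|\le k$, the experiment $I$ is $j$-critical, a contradiction.

Obtain $N_j$ from $N$ by adding the edges $X_0\to Z$ and $X_j\to Z$. On $\Omega_j$, the probability that $Z=1$ remains $\gamma(M)$. Each configuration outside $\Omega_j$ receives its own unused number from $\{1/3,1/9,\dots\}$. By the previous paragraph, changing any single parent of $Z$ changes this probability. All edges of $N$ and $N_j$ are therefore persistent. The two models agree on every experiment of size at most $k$ that is not $j$-critical.

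With target $Z$ and all other variables as the draft, both models are admissible, because $Z$ is noisy and has no children.

*Part (a).* Take $\ell=1$. If $2k\le s$, a 1-critical experiment would have size at least $1+s-k>k$. So none exists, and $N$ and $N_1$ agree on all permitted experiments. The target $Z$ has $s$ direct causes in $N$ and $s+2$ in $N_1$. The $M_i$ provide the sets required by Corollary 2.

The target $X_1$ has $s$ direct effects in $N$ and $s+1$ in $N_1$. For admissibility, it remains to check that the draft $\{X_0,M_1,\dots,M_s,Z\}$ is responsive. In both models, different values of $M$ give different probabilities of $Z=1$. Hence manipulating $X_0$ affects all its descendants. Setting $M_i=a$ makes $\Pr(Z=1)$ the average of two powers of $1/3$, and different values of $a$ use disjoint sets of powers. A sum of two such powers determines both exponents, so $Z$ depends on $M_i$.

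*Part (b).* Take the target $Z$ and $\ell=m-s-1$. The algorithm returns $\{M_1,\dots,M_s\}$ with probability at least $2/3$ on $N$ and at most $1/3$ on $N_j$. With the same random choices, its runs on the two models coincide until it performs a $j$-critical experiment. On $N$ it therefore performs one with probability at least $1/3$.

A single experiment is $j$-critical for at most $k-\max(0,s-k)=\sigma$ indices $j$. Summing over $j$ shows that the expected number of experiments is at least $\ell/(3\sigma)$. ∎

**Proof of Proposition 5** Let $T$ be a fair bit and put $h=(c+1)/2$. In the model $N_*$, all $m$ draft variables are copies of $T$. For a set $C$ of $c$ draft variables, define $N_C$ by letting the members of $C$ copy $T$ and letting every other draft variable be the majority of $C$. An experiment that contains fewer than $h$ members of $C$ leaves this majority equal to $T$. It therefore has the same distribution in $N_*$ and $N_C$.

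Suppose the algorithm uses at most $n$ experiments on every $N_C$. It returns $C$ with probability at least $2/3$ on $N_C$ and at most $1/3$ on $N_*$. So, with probability at least $1/3$, one of its first $n$ experiments on $N_*$ contains at least $h$ members of $C$.

For a uniformly random $C$, a fixed experiment does so with probability at most $\binom ch(k/m)^h\le(4k/m)^h$. Averaging over $C$ gives $n(4k/m)^h\ge1/3$. ∎

## Appendix E. Continuous Variables

Suppose that all ranges and noise spaces are complete separable metric spaces, all $f_Y$ are continuous, and all variables are unconfounded. This includes linear Gaussian models in which some noise variances are zero. Draw manipulated variables from distributions of full support, and make the following changes.

- A configuration "has positive probability" if it lies in the support, and conditional distributions are their weakly continuous versions on the support.
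- The deletion rule is required for almost every $x$.
- Persistence requires that the values $x$ admitting a suitable $x'$ are not contained in a null set.
- No variable is treated as noisy.

Then Theorems 1 and 3(b) remain true. Four points in their proofs need checking.

First, kernels are weakly continuous by dominated convergence. Two continuous versions of a conditional distribution agree on the support, so (2) holds there.

Second, in Lemma 6, almost every $x$ arises from some $u$ in the support of $U$. The states built from such a $u$ are continuous images of points in the support of the noises and manipulated values, so they lie in the supports of $P_J$ and $P_I$. The lemma thus holds for almost every $x$ and every $x'$. This suffices for the deletion rule. It also suffices wherever persistence is used, because every set of full measure contains a witnessing value $x$.

Third, in step 2 of CROSS-C, independence makes $K_T(\cdot\mid x,z)=K_T(\cdot\mid x',z)$ for almost all $(x,x',z)$. By continuity this holds for all $x,x'$ and every $z$ in the support, which again contradicts persistence.

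Fourth, the case $Y_i\notin\mathrm{Ch}$ of Theorem 3(b) follows directly from (2), because $Y_i$ is now unconfounded.
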